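\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\allowdisplaybreaks

\begin{document}

\title{\bf An isodiametric inequality in pseudo-hyperbolic space\\ and the reverse of H\"older's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
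\maketitle

\begin{abstract}
We ask how often H\"older's inequality, in its coordinate-free form, can be reversed up to a given constant when the norm is arbitrary. This leads to the isodiametric problem in the pseudo-hyperbolic space $\mathbb H^{p,q}$. We prove that tubes around totally geodesic projective $q$-spaces are the only sets of maximal volume among those of spatial diameter $D$, provided that $(q-1)\tanh^2D\le p$. This covers all diameters if $q\le p+1$. In every signature, we obtain a sharp tail bound for the H\"older ratio of a non-degenerate indefinite symmetric form dominated by a norm. Both results follow from a localization to hyperbolic subspaces, which comes from an entropic regularization of backward martingale transport. We also give sharp bounds for independent random points in a symmetric convex body and its polar.
\end{abstract}

\section{Introduction \& Main results}

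Equality in a classical inequality is exceptional, but a reverse inequality with a worse constant may still hold for many points. Gluskin and Milman \cite{GM} showed this for the arithmetic-geometric mean inequality on the sphere, and Kabluchko, Prochno and Vysotsky \cite{KPV} proved limit theorems for the quotient of its two sides. Fr\"uhwirth and Prochno \cite{FP} turned to H\"older's inequality. They determined the fluctuations and the large deviations of $\sum_i|X_iY_i|/(\|X\|_p\|Y\|_q)$ for independent random points $X,Y$ of two dual $\ell_p^n$ balls. Their analysis rests on a representation by independent random variables, which a general norm does not have.

A general norm has no distinguished coordinates either. If $L\subseteq\R^n$ is a symmetric convex body with polar $L^\circ$, then H\"older's inequality takes the form
\begin{equation}\label{EqHoelder}
\langle x,y\rangle\le\|x\|_L\,\|y\|_{L^\circ},
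\end{equation}
and it is this form, without absolute values inside the sum, that we study. Two sharp results on the distribution of $\langle x,y\rangle$ are the closest to ours. Both say that
\begin{equation}\label{EqSantalo}
\int_L\int_{L^\circ}F(\langle x,y\rangle)\,dy\,dx\le\int_{\B_2^n}\int_{\B_2^n}F(\langle x,y\rangle)\,dy\,dx,
\end{equation}
where $\B_2^n$ is the Euclidean unit ball. For $F=1$ this is the Blaschke--Santal\'o inequality. For $F(t)=t^2$ it was conjectured by Ball \cite{Ball}, who settled the unconditional case, and it was recently proved by B\"or\"oczky, Patsalos and Saroglou \cite{BPS}. The integrals cannot be replaced by averages. Indeed, Klartag \cite{Kl} constructed bodies for which the mean of $\langle x,y\rangle^2$ stays bounded away from zero as $n\to\infty$.

We shall work in a wider setting, in which the two vectors in \eqref{EqHoelder} may depend on each other: the second is the image of the first under an invertible symmetric contraction from the space to its dual. After a linear change of variables, this is the following situation.

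\begin{assumption}\label{AssA}
Let $k,l\ge1$ and $d=k+l$. On $\R^d$ consider
\[
[z,w]:=\sum_{i\le k}z_iw_i-\sum_{i>k}z_iw_i,\qquad Q(z):=[z,z].
\]
We assume that $\|\cdot\|$ is a norm on $\R^d$, with unit ball $K$, such that $[z,w]\le\|z\|\,\|w\|$ for all $z,w\in\R^d$.
\end{assumption}

Independent vectors correspond to $k=l=n$. Up to a rotation of $\R^{2n}$, one then takes
\begin{equation}\label{EqSplit}
[(x,y),(x',y')]=\langle x,y'\rangle+\langle x',y\rangle,\qquad\|(x,y)\|^2=\|x\|_L^2+\|y\|_{L^\circ}^2 .
\end{equation}
In general no such product structure is present. The quantity of interest is the H\"older ratio
\[
\mathcal R(z):=\frac{Q(z)}{\|z\|^2}\in[-1,1].
\]
For $t>0$, the directions with $\mathcal R\ge t$ form a symmetric subset of the quadric $M:=\{Q=1\}$, and any two of its points satisfy $[u,v]\le1/t$. This condition has a geometric meaning. The quotient $M/\{\pm1\}$ is the pseudo-hyperbolic space $\mathbb H^{l,k-1}$. The spatial distance of two of its points is $\arcosh|[u,v]|$ if $|[u,v]|>1$, and zero otherwise (see, e.g., \cite{LTW}). So we are facing an isodiametric problem in indefinite signature.

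\subsection{Main results -- Sharp bounds for arbitrary norms}

We parametrize $M$ by $u=(\theta\cosh r,\ \omega\sinh r)$, where $\theta\in\mathbb S^{k-1}$, $\omega\in\mathbb S^{l-1}$ and $r\ge0$. The measure
\begin{equation}\label{EqMu}
d\mu=\cosh^{k-1}r\,\sinh^{l-1}r\;dr\,d\theta\,d\omega
\end{equation}
is invariant under the isometry group $O(k,l)$ of $Q$. We write $T_R:=\{u\in M: r\le R\}$ for the tube of radius $R$ around the sphere $\mathbb S^{k-1}\times\{0\}$. On $T_R$ one has $[u,v]\le\cosh2R$.

\subsubsection{The isodiametric inequality and the tails of $\mathcal R$}

Our main result identifies the tubes as the extremal sets.

\begin{thmalpha}[Isodiametric inequality]\label{ThmIso}
Let $k,l\ge1$ and $R>0$ satisfy $(k-2)\tanh^2(2R)\le l$. (This holds for all $R$ if $k\le l+2$.) Let $S\subseteq M$ be a Borel set with $S=-S$ and
\[
[u,v]\le\cosh 2R\qquad\text{for all }u,v\in S .
\]
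Then $\mu(S)\le\mu(T_R)$. Equality holds if and only if, up to a null set, $S=gT_R$ for some $g\in O(k,l)$.
\end{thmalpha}

\begin{rem}
For $k=1$ this is Schmidt's isodiametric inequality in hyperbolic space (see \cite{BS}), and $k=2$ is the case of anti-de Sitter space. The condition $S=-S$ only says that $S$ is a subset of $\mathbb H^{l,k-1}$. It cannot be omitted when $k\ge2$, as one sees by letting $(r,\omega)$ range over a distant hyperbolic ball of radius $R$. We do not know whether the restriction on $R$ is needed for $k>l+2$.
\end{rem}

For the H\"older ratio no restriction on the signature is required.

\begin{thmalpha}[Probability of a reverse inequality]\label{ThmTail}
Under Assumption \ref{AssA}, let $Z$ be uniformly distributed on $K$, or distributed according to the cone measure on $\partial K$. Let $\beta\sim\mathrm{Beta}(k/2,l/2)$. Then, for all $t\in(0,1)$,
\[
\prb[\mathcal R(Z)\ge t]\le\frac{\vol(\B_2^d)}{\vol(K)}\;\prb[2\beta-1\ge t].
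\]
Equality holds for the Euclidean norm.
\end{thmalpha}

Passing to $-Q$ gives the corresponding bound for the lower tail. By Klartag's example, a factor of exponential size in $d$ cannot be avoided in general.

\begin{rem}
Both theorems are derived from the localization inequality
\begin{equation}\label{EqLoc}
\int_Mf\,d\mu\le|\mathbb S^{k-1}|\;\sup_H\ \inf_{o\in H}\int_Hf(u)\cosh^{k-1}\big(\dist(u,o)\big)\,d\!\vol_H(u).
\end{equation}
It holds for all even, bounded Borel functions $f\ge0$ with bounded support, and $H$ runs through the totally geodesic hyperbolic $l$-spaces in $M$. It is in the spirit of needle decompositions and of Gromov's waist inequality \cite{Gr}. The subspaces $H$ are produced by the backward martingale transport problem of Kramkov and S\^irbu \cite{KS}. Since its solutions need not be smooth, we replace the Jacobian estimate by an entropy inequality (Proposition \ref{PropEntropy}). The splitting step in its proof is familiar from deterministic annealing \cite{Ro} and from Eldan's stochastic localization \cite{El}.
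\end{rem}

\subsubsection{Independent vectors}

We close with two complements for the special case \eqref{EqSplit}. The first is a corollary of Theorem \ref{ThmIso} and shows that it contains the inequality of \cite{BPS}. The second has a short separate proof, which uses the product structure.

\begin{thmalpha}[Independent vectors]\label{ThmInd}
Let $L\subseteq\R^n$ be a symmetric convex body.
\begin{enumerate}
\item[(i)] For all $n\ge1$, inequality \eqref{EqSantalo} holds for every Borel function $F\ge0$.
\item[(ii)] Let $n\ge3$, let $X,Y$ be independent and uniform on $L$ and $L^\circ$, and let $\Theta$ be uniform on $\mathbb S^{n-1}$. Then, for all $t\in(0,1)$,
\[
\prb\big[\,|\langle X,Y\rangle|\ge t\,\|X\|_L\|Y\|_{L^\circ}\big]\le\frac{\vol(\B_2^n)}{\sqrt{\vol(L)\vol(L^\circ)}}\;\prb\big[\,|\Theta_1|\ge t\big].
\]
\end{enumerate}
\end{thmalpha}

\section{Notation and Preliminaries}

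This section collects the geometry of $M$ and the known results on which the proofs rely.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $z=(z_+,z_-)\in\R^k\times\R^l$, $[z,w]=\langle z,Jw\rangle$ and $Q_+:=\max(Q,0)$. The area of $\mathbb S^{k-1}$ is $s_k$, with $s_1=2$. In the coordinates $z=\varrho u$ with $\varrho>0$ and $u\in M$, Lebesgue measure on $\{Q>0\}$ is $\varrho^{d-1}d\varrho\,d\mu(u)$.

A \emph{negative plane} is an $l$-dimensional subspace $N$ on which $Q$ is negative definite. Lengths, scalar products and Lebesgue measure in $N$ always refer to $-Q$. If $o\in M$ and $[o,N]=0$, we call
\[
H=\{o\cosh r+\omega\sinh r:\ r\ge0,\ \omega\in N,\ |\omega|=1\}\subseteq M
\]
a \emph{leaf}. It is a hyperbolic $l$-space with $\cosh\dist(u,v)=[u,v]$, and each of its points can serve as $o$. Writing $u/[u,o]=o+\xi$, so that $\xi=\omega\tanh r$, we have
\begin{equation}\label{EqKlein}
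d\!\vol_H=\sinh^{l-1}r\,dr\,d\omega=[u,o]^{l+1}\,d\xi .
\end{equation}

\subsection{Basics from information theory and convexity}

Let $\mathcal P_2$ be the space of probability measures with finite second moment, equipped with the quadratic Wasserstein distance. For $\eta\in\mathcal P_2$, let $m(\eta)$ be its mean, $\Sigma(\eta)$ its covariance matrix, and $h(\eta)\in[-\infty,\infty)$ its differential entropy, which is $-\infty$ if $\eta$ has no density. Relative entropy is denoted by $\KL$.

We use the following standard facts. The entropy is subadditive and upper semicontinuous on $\mathcal P_2$. It satisfies $h(\eta)\le\frac12\log\det(2\pi e\,\Sigma(\eta))$, and for invertible $\Sigma(\eta)$ equality holds only for Gaussians. Relative entropy is lower semicontinuous and does not increase under Markov kernels.

A \emph{decomposition} of $\pi\in\mathcal P_2$ is a random element $\eta$ of $\mathcal P_2$ with $\E\eta=\pi$. For every probability measure $\gamma$, the chain rule gives
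\begin{equation}\label{EqChain}
\E\KL(\eta|\gamma)=\E\KL(\eta|\pi)+\KL(\pi|\gamma).
\end{equation}
If $h(\pi)$ and $\E\KL(\eta|\pi)$ are finite, then a Gaussian $\gamma$ yields
\begin{equation}\label{EqChain2}
h(\pi)=\E\KL(\eta|\pi)+\E h(\eta).
\end{equation}

\begin{proposition}[Strassen \cite{St}]\label{PropStrassen}
Let $\nu,\pi$ be probability measures on a compact convex set $\Omega\subseteq\R^d$ with $\int\Phi\,d\nu\le\int\Phi\,d\pi$ for all convex $\Phi\in C(\Omega)$. Then there are $Y\sim\nu$ and $W\sim\pi$ with $\E[W|Y]=Y$.
\end{proposition}

\begin{proposition}[Lehec \cite{Le}]\label{PropLehec}
Let $f,g\ge0$ be Borel functions on $\R^l$ with $f(x)g(y)\le e^{-\langle x,y\rangle}$ for all $x,y$. If $f$ has its barycentre at the origin, then $\int f\int g\le(2\pi)^l$.
\end{proposition}

We need the latter in the following form.

\begin{lem}\label{LemStar}
Let $\rho_0>0$ and let $\rho\ge0$ be a bounded Borel function on $\mathbb S^{l-1}$. Assume that
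\[
\int\rho(\omega)^{l+1}\omega\,d\omega=0\qquad\text{and}\qquad-\langle\omega,\omega'\rangle\,\rho(\omega)\rho(\omega')\le\rho_0^2\quad\text{for all }\omega,\omega'.
\]
Then $\int\rho^l\,d\omega\le s_l\rho_0^l$.
\end{lem}

\begin{proof}
For $\tau>0$ put $f(\tau\omega):=\exp(-\rho_0^2\tau^2/(2\rho(\omega)^2))$, read as $0$ if $\rho(\omega)=0$. Let $f(0):=0$ and $g(y):=f(-y)$. Unless $\rho=0$ almost everywhere, Proposition \ref{PropLehec} applies, and $\int f=\int g=(2\pi)^{l/2}s_l^{-1}\int(\rho/\rho_0)^l\,d\omega$.
\end{proof}

\section{Proofs of the main results}

Most of the work goes into \eqref{EqLoc}, which we establish first. Let $\pi$ be a centred probability measure on $\R^d$ with finite fourth moment. For a decomposition $\eta$ of $\pi$ put
\[
V(\eta):=\tfrac12\E Q(m(\eta)),\qquad I(\eta):=\E\KL(\eta|\pi).
\]
We define $\phi_\pi(0):=\sup V$ and $\phi_\pi(\epsilon):=\sup(V-\epsilon I)$ for $\epsilon>0$, the suprema being taken over all decompositions. The trivial decomposition $\eta=\pi$ shows that $0\le\phi_\pi(\epsilon)\le\phi_\pi(0)$.

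The sets $\{\eta:\int|z|^4d\eta\le C\}$ are compact in $\mathcal P_2$. By Markov's inequality and Prokhorov's theorem, the laws of the decompositions of $\pi$ therefore form a weakly compact set. On this set $I$ is lower semicontinuous. Moreover, $V$ is continuous, because the variables $\int|z|^2d\eta$ are bounded in $L^2$. Hence all the suprema are attained. The function $\phi_\pi$ is convex on $(0,\infty)$, and where it is differentiable, every maximizer satisfies
\begin{equation}\label{EqEnvelope}
I(\eta)=-\phi_\pi'(\epsilon).
\end{equation}

\begin{lem}\label{LemSplit}
Let $\epsilon>0$ and let $\eta$ maximize $V-\epsilon I$. Then, almost surely, all eigenvalues of $\Sigma(\eta)^{1/2}J\,\Sigma(\eta)^{1/2}$ are at most $\epsilon$.
\end{lem}

\begin{proof}
Fix a bounded continuous function $g$, and put $g_\eta:=g-\int g\,d\eta$ and $v_\eta:=\int g_\eta(z)z\,d\eta$. On the event $A:=\{Q(v_\eta)>\epsilon\int g_\eta^2\,d\eta\}$, replace $\eta$ by $(1\pm\delta g_\eta)\eta$, with an independent fair sign and a small $\delta>0$. The result is again a decomposition of $\pi$. The value of $V$ grows by $\frac{\delta^2}2\E[1_AQ(v_\eta)]$. By \eqref{EqChain}, the value of $I$ grows by $\frac{\delta^2}2\E[1_A\int g_\eta^2\,d\eta]+O(\delta^4)$. Maximality forces $\prb[A]=0$.

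We apply this to the truncations at integer levels of $\langle w,\cdot\rangle$, $w\in\mathbb Q^d$. In the limit, $\Sigma=\Sigma(\eta)$ almost surely satisfies $Q(\Sigma w)\le\epsilon\langle w,\Sigma w\rangle$ for all $w$. This is the assertion.
\end{proof}

We call a measure \emph{round} if it is the image, under an element of $O(k,l)$, of the standard Gaussian measure on $\R^k\times\{0\}$.

\begin{lem}\label{LemODE}
Let $\nu$ be a centred probability measure with finite fourth moment and $\int Q\,d\nu=k$. Then
\[
\Delta(\epsilon):=\frac{\phi_\nu(\epsilon)}\epsilon-\frac k2\Big(\frac1\epsilon-1+\log\epsilon\Big)
\]
is non-increasing and non-negative on $(0,1]$. It vanishes identically only if $\nu$ is round.
\end{lem}

\begin{proof}
A matrix $\Sigma^{1/2}J\Sigma^{1/2}$ has at most $k$ positive eigenvalues. For a maximizer $\eta$ at $\epsilon$, Lemma \ref{LemSplit} thus gives
\[
k-2V(\eta)=\E\tr(\Sigma(\eta)J)\le k\epsilon .
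\]
By \eqref{EqEnvelope}, we have $(\phi_\nu/\epsilon)'=-V(\eta)/\epsilon^2\le-\frac k2(1-\epsilon)/\epsilon^2$ for almost all $\epsilon$, which means $\Delta'\le0$. Since $\Delta$ is locally Lipschitz and $\Delta(1)=\phi_\nu(1)\ge0$, the first claim follows.

Now let $\Delta\equiv0$. Then the trivial decomposition is a maximizer at $\epsilon=1$. With $\Sigma=\Sigma(\nu)$, the matrix $\Sigma^{1/2}J\Sigma^{1/2}$ has trace $k$ and at most $k$ positive eigenvalues, none exceeding $1$. So it is a projection of rank $k$. Consequently $Q$ is non-negative and of rank $k$ on the range of $\Sigma$. A subspace on which $Q\ge0$ has dimension at most $k$, so this range is a positive definite $k$-plane. After applying an element of $O(k,l)$, the measure $\nu$ lives on $\R^k\times\{0\}$ and has identity covariance there.

Let $Y\sim\nu$, let $G$ be an independent standard Gaussian vector in $\R^k$, and let $\eta$ be the conditional law of $Y$ given $Y+G$. Comparison with the linear estimator $(Y+G)/2$ gives $2V(\eta)\ge k/2$. Also $I(\eta)=h(Y+G)-h(G)$. Therefore
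\[
0=\Delta(1/2)\ge\tfrac k2\log(4\pi e)-h(Y+G).
\]
Hence $Y+G$ is Gaussian, and so is $Y$.
\end{proof}

If $\eta\in\mathcal P_2$ has a density on $m(\eta)+N$ for some negative plane $N$, we denote by $h_-(\eta)$ its $l$-dimensional entropy. Otherwise we put $h_-(\eta):=-\infty$.

\begin{proposition}\label{PropEntropy}
Let $\pi$ be centred, with finite fourth moment and finite entropy, and assume that $\phi_\pi(0)=k/2$. Let $\nu$ be the law of $m(\eta^0)$, where $\eta^0$ is a decomposition with $V(\eta^0)=k/2$. Then there is a decomposition $\eta$ of $\pi$ with $V(\eta)=k/2$ and
\begin{equation}\label{EqEntropy}
h(\pi)\le\frac k2\log(2\pi e)+\E h_-(\eta).
\end{equation}
If $\nu$ is not round, then $\eta$ can be chosen such that the inequality is strict.
\end{proposition}

\begin{proof}
There are $Y\sim\nu$ and $Z\sim\pi$ with $\E[Z|Y]=Y$. The kernel from $Y$ to $Z$ turns decompositions of $\nu$ into decompositions of $\pi$. It preserves $V$ and does not increase $I$, so $\phi_\pi\ge\phi_\nu$. With $\Delta$ as in Lemma \ref{LemODE}, fix $\epsilon_0\in(0,1]$ and put $\delta:=\Delta(\epsilon_0)\ge0$. If $\nu$ is not round, we choose $\epsilon_0$ such that $\delta>0$. For $\epsilon\le\epsilon_0$ we get
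\[
0\le\phi_\pi(0)-\phi_\pi(\epsilon)\le\frac k2\,\epsilon(1-\log\epsilon)-\delta\epsilon=\int_0^\epsilon\Big(\frac k2\log\frac1s-\delta\Big)ds .
\]
In particular $\phi_\pi$ is continuous at $0$, and $\phi_\pi(0)-\phi_\pi(\epsilon)=-\int_0^\epsilon\phi_\pi'$. By \eqref{EqEnvelope}, there are $\epsilon_j\downarrow0$ and maximizers $\eta_j$ at $\epsilon_j$ with $I(\eta_j)\le\frac k2\log(1/\epsilon_j)-\delta$. Putting $G_j:=h(\eta_j)-\frac k2\log(2\pi e\epsilon_j)$, we infer from \eqref{EqChain2} that
\begin{equation}\label{EqGj}
\E G_j\ge h(\pi)-\frac k2\log(2\pi e)+\delta .
\end{equation}
By compactness and Skorokhod's representation theorem, we may assume that $\eta_j\to\eta$ in $\mathcal P_2$ almost surely, where $\eta$ is a decomposition of $\pi$. Since $V(\eta_j)\ge\phi_\pi(\epsilon_j)\to k/2$, we have $V(\eta)=k/2$.

We now argue pathwise. As $h(\eta_j)$ is finite, $\Sigma_j:=\Sigma(\eta_j)$ is positive definite. Diagonalizing $J$ and $J\Sigma_jJ$ simultaneously, we find a basis $e_1,\dots,e_d$ with Gram matrix $J$ with respect to $[\cdot,\cdot]$ and with $\Sigma_jJe_i=\lambda_ie_i$. Here $\lambda_i<0$ for $i>k$, while $0<\lambda_i\le\epsilon_j$ for $i\le k$ by Lemma \ref{LemSplit}. The basis has determinant $\pm1$, and under $\eta_j$ the $i$-th coordinate has variance $|\lambda_i|\le\int|z|^2d\eta_j$.

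Let $P_j$ be the spectral projection of $\Sigma_jJ$ onto the negative plane $N_j$ spanned by $e_{k+1},\dots,e_d$, and let $P_j\eta_j$ be the image measure. Subadditivity and the Gaussian bound on the entropy give
\begin{equation}\label{EqGjUpper}
G_j\le h_-(P_j\eta_j)\le\frac12\sum_{i>k}\log(2\pi e|\lambda_i|)\le\frac l2\log\Big(2\pi e\int|z|^2d\eta_j\Big).
\end{equation}

We claim that $\limsup G_j\le h_-(\eta)$. We may assume that the upper limit is finite, and we pass to a subsequence that realizes it. The $|\lambda_i|$ are bounded, so by \eqref{EqGjUpper} the negative eigenvalues stay in a compact subset of $(-\infty,0)$. By the Riesz formula, $P_j$ converges to a projection $P$ of rank $l$ that is self-adjoint for $[\cdot,\cdot]$. The range $N$ and the kernel of such a projection are non-degenerate. It follows that $N$ is a negative plane and that $Q$ is positive definite on $\ker P$. From
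\[
\int Q\big((\mathrm{Id}-P_j)(z-m(\eta_j))\big)\,d\eta_j=\sum_{i\le k}\lambda_i\le k\epsilon_j
\]
we conclude that $\eta$ is concentrated on $m(\eta)+N$. Applying $P_j$ and the Gram--Schmidt procedure to an orthonormal basis of $N$, we obtain orthonormal bases of $N_j$ that converge to it. In these coordinates $P_j\eta_j\to P\eta$ in $\mathcal P_2(\R^l)$. The claim now follows from \eqref{EqGjUpper} and the upper semicontinuity of the entropy.

By \eqref{EqGjUpper}, the positive parts of the $G_j$ are uniformly integrable. Fatou's lemma and \eqref{EqGj} yield $\E h_-(\eta)\ge h(\pi)-\frac k2\log(2\pi e)+\delta$.
\end{proof}

To use this on $M$, we have to lift a measure from $M$ to $\R^d$ in a suitable way. The next lemma provides the lift.

\begin{lem}\label{LemGauge}
Let $U$ be a bounded symmetric random point of $M$ with a density with respect to $\mu$. Among all seminorms $g\ge\sqrt{Q_+}$ on $\R^d$ there is one, denoted by $\psi$, that minimizes $\E\log g(U)$. It has the following properties.
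\begin{enumerate}
\item[(i)] There is a random vector $Y$ with $\E[U/\psi(U)\,|\,Y]=Y$ and $Q(Y)=\psi(Y)=1$.
\item[(ii)] If $Q(o)=\psi(o)=1$, then $[z,o]\le\psi(z)$ for all $z\in\R^d$.
\end{enumerate}
\end{lem}

\begin{proof}
The seminorm $|z_+|$ is admissible. Every admissible $g$ satisfies $g(U)\ge1$. It also satisfies $g\ge C_g|\langle v,\cdot\rangle|$ for some unit vector $v$, where $C_g:=\max_{|z|=1}g(z)$. Since $U$ charges no linear hyperplane, compactness gives $c>0$ with $\prb[|\langle v,U\rangle|\ge c]\ge\frac12$ for all unit vectors $v$. Hence $\E\log g(U)\ge\frac12\log(cC_g)$, and a minimizer $\psi$ exists by the Arzel\`a--Ascoli theorem. Put $W:=U/\psi(U)$. Differentiating along $(1-s)\psi+sg$ at $s=0$, we obtain
\begin{equation}\label{EqFirstOrder}
\E g(W)\ge1\qquad\text{for all admissible }g.
\end{equation}

Let $\Omega$ be a closed centred ball containing $W$. On $C(\Omega)$ consider the sublinear functional
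\[
\Lambda(\chi):=\inf\{\E\Phi(W):\ \Phi\in C(\Omega)\text{ convex},\ \Phi\ge\chi\}.
\]
We claim that $\Lambda(\sqrt{Q_+})\ge1$. As $W$ is symmetric, it suffices to consider even convex $\Phi\ge\sqrt{Q_+}$. Then $g(z):=\inf\{\Phi(sz)/s: s>0,\ sz\in\Omega\}$ is an admissible seminorm with $g\le\Phi$ on $\Omega$, and \eqref{EqFirstOrder} proves the claim.

By the Hahn--Banach theorem, there is a linear functional $\nu\le\Lambda$ with $\nu(\sqrt{Q_+})\ge1$. It is a probability measure because $\Lambda(\chi)\le\max\chi$. Proposition \ref{PropStrassen} provides $Y\sim\nu$ with $\E[W|Y]=Y$. Now $\sqrt{Q_+(Y)}\le\psi(Y)\le\E[\psi(W)|Y]=1$, and the first of these variables has mean at least $1$. This proves (i).

For (ii), let $s\downarrow0$ in $1+s\psi(z)\ge\psi(o+sz)\ge\sqrt{Q_+(o+sz)}=1+s[z,o]+O(s^2)$.
\end{proof}

\begin{proposition}\label{PropLeaves}
Let $f\ge0$ be an even, bounded Borel function on $M$ with bounded support and $\int f\,d\mu>0$. Let $U$ have a $\mu$-density proportional to $f$. Then $U$ can be coupled with a random element $\eta$ that determines a leaf $H$ and a point $o\in H$, such that the following holds. Given $\eta$, the point $U$ has a density $p$ on $H$ and satisfies $\E[U/[U,o]\,|\,\eta]=o$. Moreover,
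\begin{equation}\label{EqLeaves}
\log\frac{\int f\,d\mu}{s_k}\le\E\log\frac{f(U)\,[U,o]^{k-1}}{p(U)} .
\end{equation}
If equality holds, then $[U,o]=|(gU)_+|$ almost surely, for some fixed $g\in O(k,l)$.
\end{proposition}

\begin{proof}
Take $\psi$ and $Y$ from Lemma \ref{LemGauge}. Let $a$ be the length of a standard Gaussian vector in $\R^k$, independent of $(U,Y)$, and let $\pi$ be the law of $Z:=aU/\psi(U)$. It is centred and has moments of all orders. We can recover $a=\psi(Z)$ and $U=Z/\sqrt{Q(Z)}$ from $Z$. In the coordinates $z=\varrho u$ one finds that the density of $\pi$ at $Z$ is
\[
\frac{s_k\,f(U)}{(2\pi)^{k/2}\int f\,d\mu}\;\psi(U)^d\,a^{-l}\,e^{-a^2/2}.
\]
Thus $\pi$ has the finite entropy
\begin{equation}\label{EqHpi}
h(\pi)=\log\frac{\int f\,d\mu}{s_k}+\frac k2\log(2\pi e)+l\,\E\log a-\E\log\big(f(U)\psi(U)^d\big).
\end{equation}
For every decomposition $\eta$ of $\pi$, with $m=m(\eta)$, we have
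\begin{equation}\label{EqChainPsi}
Q(m)\le\psi(m)^2\le\Big(\int\psi\,d\eta\Big)^2\le\int\psi^2\,d\eta .
\end{equation}
Hence $2V(\eta)\le\E a^2=k$. Conditioning on $(a,Y)$ gives $m=aY$ and attains this bound. So Proposition \ref{PropEntropy} applies, with $\nu$ the law of $aY$. Let $\eta$ be the decomposition that it provides, chosen with strict inequality if $\nu$ is not round. We realize $Z$, and with it $a$ and $U$, so that $\eta$ is the conditional law of $Z$.

Since $V(\eta)=k/2$, all inequalities in \eqref{EqChainPsi} are almost surely equalities. Thus $a=\psi(Z)=\psi(m)$ is determined by $\eta$, and $o:=m/a$ satisfies $Q(o)=\psi(o)=1$. By Lemma \ref{LemGauge}(ii) we have $[Z,o]\le a$. As $\E[[Z,o]\,|\,\eta]=a$, it follows that $[Z,o]=a$, that is, $\psi(U)=[U,o]$.

By \eqref{EqEntropy}, $h_-(\eta)$ is almost surely finite, so $\eta$ has a density on $m+N$ for a negative plane $N$. The identity $[Z,o]=a$ shows that $[N,o]=0$. Therefore $U$ lies in the leaf $H$ defined by $o$ and $N$, and $U/[U,o]=Z/a$ has conditional mean $o$. By \eqref{EqKlein},
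\[
h_-(\eta)=l\log a-\E\big[\log\big(p(U)[U,o]^{l+1}\big)\,\big|\,\eta\big].
\]
Inserting this and \eqref{EqHpi} into \eqref{EqEntropy} gives \eqref{EqLeaves}, since $d-(l+1)=k-1$.

In the case of equality, $\nu$ is round. After applying an element of $O(k,l)$, the vector $Y$ is uniform on $\mathbb S^{k-1}\times\{0\}$. Lemma \ref{LemGauge}(ii) then gives $\psi(z)\ge|z_+|$ for all $z$. As $|z_+|$ is admissible, the minimality of $\psi$ yields $[U,o]=\psi(U)=|U_+|$ almost surely.
\end{proof}

The point $o$ is dictated by the construction, whereas Lemma \ref{LemStar} will ask for another centre. The last preparatory lemma shows that we are free to change it.

\begin{lem}\label{LemCentre}
In the situation of Proposition \ref{PropLeaves}, almost surely, $o$ is the only point of $H$ with $\E[U/[U,o]\,|\,\eta]=o$, and every $o'\in H$ satisfies
\begin{equation}\label{EqCentre}
\E\Big[\log\frac{f(U)[U,o]^{k-1}}{p(U)}\,\Big|\,\eta\Big]\le\log\int_Hf(u)[u,o']^{k-1}\,d\!\vol_H(u).
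\end{equation}
Equality implies that $p$ is proportional to $f\,[\cdot,o']^{k-1}$.
\end{lem}

\begin{proof}
Let $o'=o\cosh r+\omega\sinh r$ with $r>0$. The variable $c:=[U,\omega]/[U,o]$ takes values in $(-1,1)$ and has conditional mean zero. By strict convexity of the exponential function,
\[
[U,o']/[U,o]=\cosh r+c\sinh r>e^{cr}.
\]
Hence $o$ is the unique minimizer of $o'\mapsto\E[\log[U,o']\,|\,\eta]$, which implies the first claim. We may now replace $o$ by $o'$ on the left of \eqref{EqCentre} and apply Jensen's inequality.
\end{proof}

Combining \eqref{EqLeaves} and \eqref{EqCentre}, we obtain the localization inequality \eqref{EqLoc}.

\subsection{Proof of Theorem \ref{ThmIso}}

Put $w(r):=\int_0^r\cosh^{k-1}s\,\sinh^{l-1}s\,ds$, so that $\mu(T_R)=s_ks_l\,w(R)$. We first treat a single leaf.

\begin{lem}\label{LemLeafIso}
Let $(k-2)\tanh^2(2R)\le l$, and let $A$ be a Borel subset of a leaf $H$ of diameter at most $2R$. Then there is $o'\in H$ with
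\[
\int_A[u,o']^{k-1}\,d\!\vol_H(u)\le s_l\,w(R).
\]
For this $o'$, equality holds only if $A$ is, up to a null set, the ball of radius $R$ around $o'$.
\end{lem}

\begin{proof}
We may assume that $\vol_H(A)>0$. The closed hyperbolic convex hull $C$ of $A$ has the same diameter. Let $o'$ minimize $\int_C\sinh^{l+3}\dist(o',u)\,d\!\vol_H(u)$ over $H$. In polar coordinates around $o'$, the first order condition reads
\[
\int_C\omega\,\sinh^{l+2}r\,\cosh r\;d\!\vol_H=0 .
\]
It implies $o'\in C$, since otherwise all the directions $\omega$ would lie in an open half-sphere. Let $r(\omega)\le2R$ be the radial function of $C$ at $o'$, and put $\rho:=\sinh^2r(\cdot)$. After integration in $r$, the first order condition becomes $\int\rho^{l+1}\omega\,d\omega=0$.

Let $c:=-\langle\omega,\omega'\rangle>0$, $r=r(\omega)$ and $r'=r(\omega')$. The bound on the diameter gives
\[
1+2\sinh^2R\ge\cosh r\cosh r'+c\sinh r\sinh r'\ge1+(1+c)\sinh r\sinh r' .
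\]
Since $1+c\ge2\sqrt c$, we get $c\,\rho(\omega)\rho(\omega')\le\sinh^4R$. By Lemma \ref{LemStar},
\[
\int\sinh^{2l}r(\omega)\,d\omega\le s_l\sinh^{2l}R .
\]
The derivative of $w(r)$ with respect to $\sinh^{2l}r$ is $\frac1{2l}\cosh^{k-2}r\,\sinh^{-l}r$. Its logarithmic derivative in $r$ is $(k-2)\tanh r-l\coth r$, which is negative on $(0,2R)$ by assumption. So $w(r)$ is an increasing and strictly concave function of $\sinh^{2l}r$ for $r\le2R$. Jensen's inequality yields
\[
\int_A[u,o']^{k-1}\,d\!\vol_H\le\int w(r(\omega))\,d\omega\le s_l\,w(R).
\]
Equality requires $r(\omega)=R$ almost everywhere and $\vol_H(C\setminus A)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmIso}]
Assume that $\mu(S)>0$. Then $S$ spans $\R^d$, and $|[u,v]|\le\cosh2R$ shows that $S$ is bounded. For each leaf $H$, the set $S\cap H$ has diameter at most $2R$. Applying \eqref{EqLoc} to $f=1_S$ and using Lemma \ref{LemLeafIso}, we get $\mu(S)\le s_ks_l\,w(R)=\mu(T_R)$.

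Suppose that equality holds. Then \eqref{EqLeaves} is an equality. Almost surely, equality also holds in Lemma \ref{LemLeafIso} for $A=S\cap H$, and in \eqref{EqCentre} for the corresponding point $o'$. Thus $p$ is supported on the ball of radius $R$ around $o'$ and is rotationally symmetric about $o'$. By the uniqueness in Lemma \ref{LemCentre}, we have $o=o'$. Proposition \ref{PropLeaves} now gives $|(gU)_+|=[U,o]\le\cosh R$ almost surely. So $gS\subseteq T_R$ up to a null set, and the two sets have the same measure. The converse is clear.
\end{proof}

\subsection{Proof of Theorem \ref{ThmTail}}

On each leaf we use Ball's passage from functions to star bodies \cite{Ball}, and we choose the centre by a fixed point argument, as Fradelizi and Meyer do in \cite{FM}.

\begin{proof}[Proof of Theorem \ref{ThmTail}]
The ratio depends only on the direction of $Z$, so it has the same law in both models. In the coordinates $z=\varrho u$,
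\[
\vol(K)\,\prb[\mathcal R(Z)\ge t]=\frac1d\int_Mf\,d\mu,\qquad f(u):=\|u\|^{-d}\,1\{t\|u\|^2\le1\}.
\]
The function $f$ is even, is bounded by $1$, and has bounded support. Put
\[
\Psi(s):=(1+s)^{-d/2}\,1\{t(1+s)\le1-s\},\qquad\rho_0^l:=\int_0^\infty\tau^{l-1}\Psi(\tau^2)\,d\tau .
\]
For the Euclidean norm, $\mathcal R(Z)$ is distributed as $2\beta-1$, and the substitution $\tau=\tanh r$ in \eqref{EqMu} gives $\int f\,d\mu=s_ks_l\rho_0^l$. In view of \eqref{EqLoc}, it suffices to find in every leaf $H$ a point $o$ with
\begin{equation}\label{EqLeafTail}
\int_Hf(u)[u,o]^{k-1}\,d\!\vol_H(u)\le s_l\rho_0^l .
\end{equation}
By \eqref{EqKlein}, the left-hand side equals $\int F_o(\xi)\,d\xi=\int\rho_o(\omega)^l\,d\omega$, where
\[
F_o(\xi):=\|o+\xi\|^{-d}\,1\{t\|o+\xi\|^2\le1-|\xi|^2\},\qquad\rho_o(\omega)^l:=\int_0^\infty\tau^{l-1}F_o(\tau\omega)\,d\tau .
\]

Let $|\xi|,|\xi'|<1$ and $s:=-\langle\xi,\xi'\rangle>0$. Assumption \ref{AssA} gives $\|o+\xi\|\,\|o+\xi'\|\ge1+s$, and we also have $(1-|\xi|^2)(1-|\xi'|^2)\le(1-s)^2$. Together these imply $F_o(\xi)F_o(\xi')\le\Psi(s)^2$. For $c:=-\langle\omega,\omega'\rangle>0$, the Pr\'ekopa--Leindler inequality in the variable $\log\tau$ therefore yields
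\[
\rho_o(\omega)^l\rho_o(\omega')^l\le\Big(\int_0^\infty\tau^{l-1}\Psi(c\tau^2)\,d\tau\Big)^2=c^{-l}\rho_0^{2l}.
\]
By Lemma \ref{LemStar}, inequality \eqref{EqLeafTail} holds at every zero of the tangent vector field $v(o):=\int\rho_o(\omega)^{l+1}\omega\,d\omega$ on $H$.

It remains to find such a zero. The set $C:=\{u\in H: t\|u\|^2\le1\}$ is compact. It is hyperbolically convex, because the points of a geodesic segment from $u$ to $u'$ are of the form $\alpha u+\alpha'u'$ with $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$. Its boundary is thus a null set, and off this boundary $f|_H$ is continuous. By dominated convergence, $v$ is continuous. On the boundary of a hyperbolic ball that contains $C$ in its interior, $v$ vanishes or points inwards. By Brouwer's theorem, $v$ has a zero.
\end{proof}

\subsection{Proof of Theorem \ref{ThmInd}}

\begin{proof}[Proof of (i)]
We use the notation \eqref{EqSplit}, so that $Q(z)=2\langle x,y\rangle$ for $z=(x,y)$. By the symmetry $y\mapsto-y$, we may assume that $F$ vanishes on $(-\infty,0]$. Let $g(v):=\frac2\pi\arccos v$ on $[0,1]$ and $g(v):=0$ for $v>1$.

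The flow $(x,y)\mapsto(e^sx,e^{-s}y)$ preserves Lebesgue measure, $\langle x,y\rangle$, and $b:=\|x\|_L\|y\|_{L^\circ}$. Along an orbit with $0<b<1$, the integral of $1_{L\times L^\circ}$ is $\log(1/b)$. The integral of $g(\|z\|^2/2)$ along it is
\[
\int_\R g(b\cosh2s)\,ds=\frac2\pi\int_b^1\frac{\arcosh(v/b)}{\sqrt{1-v^2}}\,dv=\log\frac1b .
\]
Indeed, the middle term vanishes as $b\uparrow1$ and has derivative $-1/b$. For $b\ge1$ both orbit integrals are zero. We multiply the orbit integrals by $F(\langle x,y\rangle)1\{1\le\|x\|_L<e\}$ and integrate over $\R^{2n}$. Fubini's theorem gives
\begin{align*}
\int_{L\times L^\circ}F(\langle x,y\rangle)\,dz&=\int_{\R^{2n}}F(\langle x,y\rangle)\,g\Big(\frac{\|z\|^2}2\Big)dz\\
&=\int_0^\infty\varrho^{2n-1}F\Big(\frac{\varrho^2}2\Big)\int_Mg\Big(\frac{\varrho^2\|u\|^2}2\Big)d\mu(u)\,d\varrho .
\end{align*}
Since $g$ is non-increasing, the inner integral is a positive mixture of the numbers $\mu\{u:\|u\|^2\le\cosh2R\}$, $R>0$, with weights that do not depend on $L$. By Theorem \ref{ThmIso} with $k=l=n$, each of them is at most $\mu(T_R)$, which is its value for $L=\B_2^n$.
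\end{proof}

The second part combines the cosine transform with the Phragm\'en--Lindel\"of principle. A different Fourier-analytic approach to the Blaschke--Santal\'o inequality is due to Bianchi and Kelly \cite{BK}.

\begin{proof}[Proof of (ii)]
Put $\kappa:=\sqrt{\vol(L)\vol(L^\circ)}/\vol(\B_2^n)$ and $\mathcal R_L:=|\langle X,Y\rangle|/(\|X\|_L\|Y\|_{L^\circ})$. Let $\sigma$ be the law of $\Theta$, and set $f_s:=\|\cdot\|_L^{-n-s}$ and $g_s:=\|\cdot\|_{L^\circ}^{-n-s}$ on $\mathbb S^{n-1}$. For $\re s\ge0$, polar coordinates give
\[
\kappa^2\,\E\mathcal R_L^s=\iint|\langle\theta,\omega\rangle|^sf_s(\theta)g_s(\omega)\,d\sigma(\theta)\,d\sigma(\omega).
\]
By the Funk--Hecke formula (see, e.g., \cite{Ru}), this kernel acts on spherical harmonics of degree $2j$ as multiplication by $\lambda_j(s)\,\E|\Theta_1|^s$, where $\lambda_j(s):=\prod_{r=0}^{j-1}\frac{s-2r}{s+n+2r}$. With $\Pi_{2j}$ the orthogonal projection onto these harmonics, we get
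\[
\kappa^2\,\E\mathcal R_L^s=\Phi(s)\,\E|\Theta_1|^s,\qquad\Phi(s):=\sum_{j\ge0}\lambda_j(s)\int\Pi_{2j}f_s\;\Pi_{2j}g_s\,d\sigma .
\]
On the half-plane $\re s\ge-n/2$ we have $|\lambda_j|\le1$. So the series defines a continuous function there, holomorphic in the interior, with $|\Phi(s)|\le\|f_s\|_{L^2(\sigma)}\|g_s\|_{L^2(\sigma)}$. This bound grows at most exponentially and equals $\kappa$ on the line $\re s=-n/2$.

On the positive real axis $\Phi$ grows at most polynomially, because $\mathcal R_L\le1$ and $\E|\Theta_1|^s$ decays polynomially. For $\delta>0$, the Phragm\'en--Lindel\"of principle in the two quadrants shows that $\Phi(s)e^{-\delta(s+n/2)}$ is bounded, and hence bounded by $\kappa$. Letting $\delta\downarrow0$, we conclude that $\Xi(\zeta):=\Phi(\zeta-n/2)$ satisfies $|\Xi|\le\kappa$ for $\re\zeta\ge0$.

Define
\[
\chi(u):=\frac1{2\pi i}\int_{\re\zeta=1}\Xi(\zeta)\,\frac{e^{\zeta u}}{\zeta^2}\,d\zeta,\qquad u\in\R .
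\]
This function is continuous, vanishes for $u\le0$, and has Laplace transform $\Xi(\zeta)/\zeta^2$. For $u>0$ we write $\chi(u)=\chi(u)-2\chi(0)+\chi(-u)$ and move the contour to the imaginary axis. This gives
\begin{equation}\label{EqFejer}
|\chi(u)|=\Big|\frac1{2\pi}\int_\R\Xi(iy)\,\frac{2-2\cos uy}{y^2}\,dy\Big|\le\kappa u .
\end{equation}

For $u\ge0$ let $v_L(u):=\kappa^2e^{nu/2}\,\prb[\mathcal R_L\ge e^{-u}]$ and $v(u):=e^{nu/2}\,\prb[|\Theta_1|\ge e^{-u}]$. For $\re\zeta>n/2$ and $s=\zeta-n/2$, their Laplace transforms are $\kappa^2\E\mathcal R_L^s/s$ and $\E|\Theta_1|^s/s$, so the first is $\Xi(\zeta)$ times the second. With a constant $c_n>0$,
\[
v'(u)=\tfrac n2\,v(u)+c_n\,e^{(n/2-1)u}(1-e^{-2u})^{(n-3)/2}.
\]
This is non-negative and non-decreasing, as $n\ge3$. Since $v(0)=0$, there is a positive measure $\gamma$ on $[0,\infty)$ with $v(u)=\int(u-a)_+\,d\gamma(a)$. Uniqueness of Laplace transforms gives $v_L(u)=\int\chi(u-a)\,d\gamma(a)$, and \eqref{EqFejer} yields $v_L\le\kappa v$. Taking $u=\log(1/t)$ completes the proof.
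\end{proof}

\end{document}
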